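# Two for One: A Non-Linear Transformer Needs Two Heads for Every Step of In-Context Kernel TD

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with fixed weights can evaluate a policy by running temporal-difference (TD) learning on its context. He, Dong, Lin and Cheng (2026) showed that $L$ layers of two exponential-attention heads reproduce $L$ steps of kernel TD exactly. We determine how far this construction can be compressed. On a context of $n$ transitions, a transformer without positional encodings can compute the $L$-th TD residuals **if and only if its layers contain $L$ disjoint intervals with at least two heads each**, unless attention delivers $\Omega(n)$ numbers to each token. Thus $L$ layers and $2L$ heads are both optimal, and a single-head model needs exactly $2L$ layers. The lower bound is unconditional. It allows arbitrary real weights, softmax, layer normalization and smooth gated feed-forward blocks of any size. The threshold $\Omega(n)$ is tight up to a constant factor. More generally, an update whose residual evaluates the value function at $J$ states costs exactly $J$ heads per step.

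## 1 Introduction

In-context reinforcement learning is often explained by exhibiting weights under which a forward pass equals a learning algorithm. Such a construction gives an upper bound on the size of the model. It leaves open whether the algorithm requires that size.

He et al. [1] give a construction for kernel TD with the exponential kernel. Each layer performs one iteration with two heads. One head evaluates the update at the current state of each transition, and the other evaluates it at the next state. There are reasons to suspect that this is wasteful. With a linear kernel, one head per iteration is enough [2]. On an ordered trajectory, a shift module can replace the second head [3]. A general network could also mix both states in one attention score, rewrite the states between layers, or overlap consecutive iterations.

We show that, for exact computation on a long context of transitions, such rearrangements save nothing. The proof rests on a theorem of Ax [4], by which the entries of the kernel matrix are algebraically independent. A context with only $O(n)$ coordinates therefore behaves like an input with order $n^2$ independent variables. Permutation symmetry forces each attention weight to see essentially one monomial in these variables. The forward pass then becomes a communication protocol, whose progress we measure by transcendence degree.

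**Contributions.**

- **An exact characterization.** We identify every arrangement of heads and layers that can implement $L$ steps of kernel TD, both for the residuals and for the value of a query state (Theorem 4.1).
- **The cost of bootstrapping.** The same theorem shows that regression costs one head per step, TD(0) costs two, and a residual involving $J$ states costs $J$.
- **Optimal depth on trajectories.** Even if correctness is required only on single trajectories, $L$ layers are necessary (Theorem 4.2).
- **A tight threshold.** When attention may deliver $4n+L$ numbers to each token, the second head is needed only in the first layer. A further logarithmic factor brings the depth down to $O(\log L)$ (Proposition 4.3).

## 2 Related Works

**In-context kernel methods and TD.** Cheng et al. [5] implement functional gradient descent with non-linear attention, and Wang et al. [2] implement linear TD with linear attention. The closest works are [1] and the softmax construction of Xie et al. [3]. These results are upper bounds. Zhao et al. [6] determine the context dimension needed to reproduce linear TD iterates. Young [7] gives a Chebyshev-type depth bound, in terms of the condition number, for transformer neural processes that approximate Gaussian-process prediction. We know of no published lower bound on the number of heads that kernel TD needs.

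**Lower bounds for transformers.** Sanford et al. [8] prove logarithmic depth bounds under a conjecture on parallel computation. Chen et al. [9] prove unconditional bounds for finite-precision decoders. Dooley et al. [10] obtain limits on real-valued transformers from VC dimension. Saha et al. [11] show that evaluating many heads is essentially as costly as evaluating each one, measured in running time or circuit size. Our bound concerns the architecture itself, with real arithmetic and full attention among context tokens, and it is exact in the numbers of layers and heads.

**Proof techniques.** Our induction is an algebraic form of round elimination for pointer chasing [12]. Measuring real-valued communication by dimension goes back to Abelson [13]. Marcotte and Bruna [14] have applied Ax's theorem to attention, in work on universal interpolation.

## 3 Settings

**Kernel TD.** Let $\kappa(x,y)=\exp(x^\intercal y/\delta)$ on $\mathbb R^d$, with $d\ge1$ and $\delta>0$. A context consists of $n$ tokens $(s_i^1,\dots,s_i^J,r_i)$, each holding $J$ states and a reward. The residual of a function $v$ at token $i$ is
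$$r_i+\sum_{p=1}^J\beta_p\,v(s_i^p),$$
where the $\beta_p$ are fixed and nonzero.

TD(0) with discount $\gamma>0$ is the case $J=2$, $\beta=(-1,\gamma)$. Regression is the case $J=1$. Larger $J$ arises, for instance, when the target averages over $J-1$ sampled successors. Tokens are unconstrained unless stated otherwise, as with the separately sampled transitions in the synthetic experiment of [1].

Start from $v_0=0$, and let $b_t\in\mathbb R^n$ be the residual vector of $v_t$. With nonzero step sizes $\alpha_t$, the update is
$$v_{t+1}=v_t+\alpha_t\sum_j b_{t,j}\,\kappa(s_j^1,\cdot).$$
Define $B_{ij}=\sum_p\beta_p\kappa(s_i^p,s_j^1)$. Then
$$b_L=\prod_{t=0}^{L-1}(I+\alpha_tB)\,r,\qquad v_L=\sum_j c_{L,j}\,\kappa(s_j^1,\cdot),\qquad c_L=\sum_{t=0}^{L-1}\alpha_tb_t. \tag{1}$$
Thus $b_L$ and $c_L$ are obtained from $r$ by applying polynomials in $B$ of degrees exactly $L$ and $L-1$.

**Transformer.** Call a map *algebraic* if it is built from real constants, arithmetic operations and square roots. Call it *elementary* if it may also use $\exp$. A transformer of depth $D\ge1$ embeds each token as a vector $z_i$ by an elementary map. Layer $\ell$ then performs
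$$z_i\leftarrow\Phi_\ell\Big(z_i,\ \sum_{j=1}^n f_\ell\big(z_i,z_j,e^{a_{\ell,1}(z_i,z_j)},\dots,e^{a_{\ell,H_\ell}(z_i,z_j)}\big)\Big). \tag{2}$$
Here $\Phi_\ell$ is elementary, while $f_\ell$ and the scores $a_{\ell,h}$ are algebraic. All context tokens use the same maps, which may depend on $n$. The layer has $H_\ell\ge1$ heads. If $f_\ell$ takes values in $\mathbb R^{w_\ell}$, the *bandwidth* is
$$W=\sum_\ell w_\ell .$$

A query state $x$ is embedded and updated in the same way, possibly with its own maps. As under the mask in [1], it reads the context and is not read by it.

The inputs range over $\mathcal U\times\mathcal Q$, where $\mathcal U$ is a nonempty, connected, permutation-invariant open set of contexts and $\mathcal Q$ is a nonempty connected open set of queries. Denominators must be nonzero and radicands positive on this domain. All computed quantities are then real-analytic. In particular, an output that equals $b_L$ or $v_L(x)$ on a small open set does so on the whole domain.

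**Scope of the model.** Equation (2) includes exponential, softmax and sigmoid attention, layer normalization, and feed-forward blocks with tanh, SiLU or SwiGLU activations. For softmax, the denominator is one extra coordinate of $f_\ell$. Linear-attention heads count only toward $W$. We place no limit on the residual width, the query–key dimension or the size of $\Phi_\ell$. The construction of [1] has $D=L$, $H_\ell=2$ and $W=L$.

## 4 The Cost of the In-Context Kernel TD Update

**Notation.** Let $\operatorname{cap}(H_1,\dots,H_D)$ be the largest number of disjoint intervals of layers that contain at least $J$ heads each.

Complex-valued real-analytic functions on the input domain form an integral domain, and we work in an algebraic closure of its fraction field. We write $\overline F$ for the algebraic closure of a subfield $F$, and $\operatorname{td}(Z/F)$ for the transcendence degree of $F(Z)$ over $F$. Finite tuples are *independent over $F$* if their joint transcendence degree is the sum of the individual ones.

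### 4.1 Main Theoretical Result

**Theorem 4.1 (Exact cost of $L$ steps).** *Consider a transformer with bandwidth $W$ and with $H_\ell$ heads in layer $\ell$. Suppose that*
$$n\ge24\,(W+L+J^2).$$

*(a) If the context tokens output $b_L$, then $\operatorname{cap}(H_1,\dots,H_D)\ge L$.*

*(b) If the query outputs $v_L(x)$, then $\operatorname{cap}(H_1,\dots,H_{D-1})\ge L-1$.*

*Conversely, every sequence $H_1,\dots,H_D$ satisfying the inequality in (a) or (b) is realized by a transformer of bandwidth at most $JL$ that performs the corresponding task for all $n$.*

**Theorem 4.2 (Single trajectories).** *Consider TD(0), and a transformer defined on all contexts with $n\ge96(W+L+1)$. If it outputs $b_L$, or $v_L(x)$ for arbitrary $x$, whenever the context is a single trajectory, then $D\ge L$.*

**Proposition 4.3 (Tightness of the threshold).** *Let $L\le n$. On a dense admissible set $\mathcal U$, the vector $b_L$ can be computed*

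*(i) with $L$ layers, head counts $(J,1,\dots,1)$ and bandwidth $4n+L$;*

*(ii) with $1+\lceil\log_2(L+1)\rceil$ layers and $w_\ell\le4n$ in each.*

**Discussion.** In the range of Theorem 4.1, the minimal costs are as follows.

| Output | Total heads | Depth with $H$ heads per layer |
|---|---|---|
| Residuals $b_L$ | $JL$ | $L\lceil J/H\rceil$ |
| Query value $v_L(x)$ | $J(L-1)+1$ | $(L-1)\lceil J/H\rceil+1$ |

The construction of [1] outputs the residuals, so it is optimal in depth and heads simultaneously. If only the query value is wanted, exactly one head can be saved, and no layer. Surplus heads in one layer cannot be spent on a later iteration.

The lemmas used below are proved in Appendix A. Appendix B proves Theorem 4.2 and Proposition 4.3.

**Proof of Theorem 4.1.**

**The construction.** We spread the layer of [1] over an interval. In the interval assigned to step $t$, choose $J$ heads. Give the $p$-th the score $(s_i^p)^\intercal s_j^1/\delta$ and the value $\alpha_t\beta_pb_{t,j}$. Each token accumulates their outputs in a spare coordinate, and adds the total to its residual when the interval ends. This gives $b_{t+1}$. A layer has $w_\ell=1$ if it contains a chosen head, and $w_\ell=0$ otherwise.

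After $L-1$ intervals, token $j$ can form $c_{L,j}$. One more head, with score $x^\intercal s_j^1/\delta$ and value $c_{L,j}$, returns $v_L(x)$. This readout has no constant offset, unlike the one in [1].

**Setup for the lower bound.** Put $(m,D')=(L,D)$ in case (a) and $(m,D')=(L-1,D-1)$ in case (b). Suppose that $\operatorname{cap}(H_1,\dots,H_{D'})<m$.

Set $\tau_0=0$. Let $\tau_t\le D'$ be the first layer by which at least $J$ heads have appeared after layer $\tau_{t-1}$. Once no such layer exists, give the remaining $\tau_t$ the values $D'+1,D'+2,\dots$. Then $\tau_m>D'$. Among the first $D'$ layers, those strictly between $\tau_t$ and $\tau_{t+1}$ contain at most $J-1$ heads in total.

Let $N=8(W+L+J^2)$, and choose disjoint groups $I_0,I_1,I_2$ of $N$ tokens. Group and player indices are read modulo 3. Player $k$ owns the kernel values
$$X_k=\big(\kappa(s_a^p,s_b^q):a\in I_k,\ b\in I_{k-1},\ 1\le p,q\le J\big).$$
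Let $A_k$ be the block of $B$ with rows $I_k$ and columns $I_{k-1}$. In case (b), we run the transformer on $n$ queries $x_1,\dots,x_n$, treated as separate variables.

Lemma A.2 provides an algebraically closed field $K$ over which the entries of $r,X_0,X_1,X_2$ are algebraically independent. It contains all state coordinates and all the other kernel values between context states. The lemma also associates with each set $\mathcal H$ of heads a tuple $X_k^{\mathcal H}$ of monomials in $X_k$.

**The protocol.** We build a chain of fields $K=F_{-1}\subseteq F_0\subseteq\cdots$. In round $\ell$, player $k$ *posts* elements of $\overline{F_{\ell-1}(X_k)}$. The field $F_\ell$ is the algebraic closure of $F_{\ell-1}$ with all these posts adjoined. Write $u_t=B^tr$.

1. In round $0$, a fourth player who owns $r$ posts it. Player $k$ posts its $2J^2N$ row and column products $\prod_{b\in I_{k-1}}\kappa(s_a^p,s_b^q)$ and $\prod_{a\in I_k}\kappa(s_a^p,s_b^q)$.
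2. In round $\ell$, for $1\le\ell\le D'$, player $k$ considers each token $i\in I_k\cup I_{k-1}$. It posts the part of the sum in (2) in which $j$ ranges over the other of these two groups. This takes $2Nw_\ell$ elements.
3. In round $\tau_t$, for $1\le t<m$, player $k$ also posts the corresponding $2N$ parts of the sums $\sum_jB_{ij}u_{t-1,j}$.

We claim that the context vectors after layer $\ell\le D'$ have entries in $F_\ell$. This holds for $\ell=0$ by Lemma A.2. Suppose it holds for $\ell-1$. By the same lemma,
$$\text{the posts in item 2 lie in }\overline{F_{\ell-1}(X_k^{\mathcal H})}\text{ whenever }\mathcal H\text{ contains the heads of layer }\ell. \tag{3}$$
In particular, these posts are legal. All other terms of the sum in (2) lie in $F_{\ell-1}$, and the exponentials inside $\Phi_\ell$ lie in $F_0$. This proves the claim.

Similarly, the posts in item 3 are legal, and $u_t$ has entries in $F_{\tau_t}$ for $t<m$. Each of the three players posts at most
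$$2N(J^2+W+L)=N^2/4$$
elements in total.

We now show by induction that, for $0\le t\le m$,
$$\operatorname{td}\big(u_t|_{I_t}\,\big/\,F_{\tau_t-1}(X_{t+1})\big)\ge N/2. \tag{4}$$

**Base case.** The entries of $r|_{I_0}$ are algebraically independent over $K(X_1)$.

**Inductive step.** Assume (4) for some $t<m$. Write $X=X_{t+1}$ and $A=A_{t+1}$, and let $Y$ consist of $r$ and the other two players' inputs. Let $\mathcal H$ be the set of heads used in the rounds strictly between $\tau_t$ and $\tau_{t+1}$, so that $|\mathcal H|<J$. Let $E$ be $F_{\tau_t-1}$ with the round-$\tau_t$ posts of player $t+1$ adjoined, and put
$$F=\overline{E(X^{\mathcal H})}.$$

By Lemma A.4, $X$ and $Y$ are independent over $F$, and $\operatorname{td}(X/E)\ge\operatorname{td}(X/K)-N^2/4$. Consider the decomposition
$$\operatorname{td}(X/E)=\operatorname{td}(X^{\mathcal H}/E)+\operatorname{td}\big(A/E(X^{\mathcal H})\big)+\operatorname{td}\big(X/E(X^{\mathcal H},A)\big).$$
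Each term is at most its counterpart with $K$ in place of $E$, so each has lost at most $N^2/4$. Over $K$, the middle term equals $N^2$ by Lemma A.3. Hence $\operatorname{td}(A/F)\ge3N^2/4$.

By (3) and induction over the rounds $\tau_t,\dots,\tau_{t+1}-1$,
$$F_{\tau_{t+1}-1}\subseteq\overline{F(Y)}. \tag{5}$$
In particular, $u_t$ has entries in $\overline{F(Y)}$. Since $\overline{F(X)}=\overline{F_{\tau_t-1}(X)}$, the hypothesis (4) gives $\operatorname{td}(u_t|_{I_t}/F(X))\ge N/2$. Lemma A.5 now yields
$$\operatorname{td}\big(A\,(u_t|_{I_t})\,\big/\,F(Y)\big)\ge N/2.$$

The entries of $B$ with row in $I_{t+1}$ and column outside $I_t$ lie in $K(Y)$. Thus $u_{t+1}|_{I_{t+1}}$ differs from $A\,(u_t|_{I_t})$ by a vector over $\overline{F(Y)}$. By (5), this field contains $F_{\tau_{t+1}-1}(X_{t+2})$. This proves (4) for $t+1$.

**Conclusion.** Put $F_*=F_{\tau_m-1}$, which contains $F_{D'}$. The vectors $u_0,\dots,u_{m-1}$ have entries in $F_*$, whereas $u_m$ does not, by (4). Therefore $g(B)r$ has an entry outside $F_*$ for every real polynomial $g$ of degree exactly $m$.

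In case (a), the outputs $b_L$ lie in $F_D\subseteq F_*$, contradicting (1).

In case (b), a query reads only context vectors over $F_{D-1}$, and all its exponentials lie in $F_0$. So the outputs $\sum_j\kappa(s_j^1,x_i)c_{L,j}$ lie in $F_*$. The matrix $(\kappa(s_j^1,x_i))_{i,j}$ has entries in $F_0$. It is invertible, since by Lemma A.1 its entries are algebraically independent over $\mathbb C$. Hence $c_L$ has entries in $F_*$, again contradicting (1). ∎

## 5 Limitations

**Exact computation.** Like the theorem of [1], our results concern exact outputs. By compactness, a fixed architecture that violates the bounds, with continuously parametrized weights in a compact set, has worst-case error bounded away from zero. We do not quantify that error. Any quantitative version must let the bandwidth depend on the accuracy, because truncating the series for $\kappa$ makes the iterates functions of finitely many moments of the context.

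**Symmetry among tokens.** The proof needs $3N$ tokens that are processed by the same maps. This matches [1], but excludes general positional encodings and causal masks. It also excludes ReLU blocks from the stated bounds, since their activation patterns can distinguish tokens.

**Heads on a single trajectory.** Theorem 4.2 bounds only the depth. On a trajectory, each next state is also the current state of another token. A shift can exploit this [3], and our protocol does not charge for shifts. We leave the exact head count in that setting open.

## 6 Discussion

The two heads in the construction of He et al. are forced by the update they compute. A bootstrapped residual involves two algebraically independent kernel values for each pair of transitions, and one head cannot supply both. With bandwidth below a constant fraction of $n$, this cost recurs at every iteration, however large the feed-forward blocks are. With bandwidth a constant multiple of $n$, each token can store its row of the TD matrix, and the cost is paid only once.

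## Appendix A: Lower-Bound Lemmas

Let $\xi$ be the tuple of input coordinates, including those of the queries. Let $\Lambda$ be the finite-dimensional $\mathbb Q$-vector space spanned, modulo constants, by

- the coordinates $\xi$;
- the inner products of any two input states, divided by $\delta$;
- the arguments of all exponentials evaluated in the forward pass.

For $\lambda\in\Lambda$, the function $e^\lambda$ is defined up to a nonzero constant factor. This ambiguity does not affect any field below.

We use Ax's theorem [4, Theorem 3] in the following form. *If real-analytic functions $\lambda_1,\dots,\lambda_h$ on a connected open set are $\mathbb Q$-linearly independent modulo constants, then*
$$\operatorname{td}(\lambda_1,\dots,\lambda_h,e^{\lambda_1},\dots,e^{\lambda_h}/\mathbb C)\ge h+\operatorname{rank}(\partial\lambda_i/\partial\xi_j).$$

**Lemma A.1 (Independence of exponentials).** *For any basis $\lambda_1,\dots,\lambda_h$ of $\Lambda$, the functions $\xi,e^{\lambda_1},\dots,e^{\lambda_h}$ are algebraically independent over $\mathbb C$.*

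*Proof.* Let $R$ be the field they generate. Each exponential in the forward pass is a constant times a product of rational powers of the $e^{\lambda_i}$. All other operations are algebraic. So every computed quantity, and hence every $\lambda_i$, is algebraic over $R$. Since $\Lambda$ contains the coordinates, the Jacobian has rank $|\xi|$. Ax's theorem gives $\operatorname{td}(R/\mathbb C)\ge h+|\xi|$, which is the number of generators. ∎

For $\omega\in\mathbb Q^{J\times J}$, write $X_{ab}^\omega=\prod_{p,q}\kappa(s_a^p,s_b^q)^{\omega_{pq}}$.

**Lemma A.2 (What a head can see).** *There is an algebraically closed field $K$ over which the entries of $r,X_0,X_1,X_2$ are algebraically independent. It contains $\mathbb C$, all state coordinates and all other kernel values between context states. Let $F_0$ be the algebraic closure of $K$ with $r$ and the row and column products adjoined. Then each head has a matrix $\omega\in\mathbb Q^{J\times J}$ such that the following hold.*

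*(i) For $a\in I_k$ and $b\in I_{k-1}$, the head's exponential at the pair $(a,b)$ is algebraic over $F_0(X_{ab}^\omega)$. Its exponential at $(b,a)$ is algebraic over $F_0(X_{ab}^{\omega^\intercal})$.*

*(ii) Every other exponential in the forward pass lies in $F_0$, as does every $\kappa(s_j^1,x_i)$.*

For a set $\mathcal H$ of heads, we let $X_k^{\mathcal H}$ consist of the monomials $X_{ab}^\omega$ and $X_{ab}^{\omega^\intercal}$ of those heads, over all $(a,b)\in I_k\times I_{k-1}$.

*Proof.*

**Step 1: an equivariant projection.** Permutations of the $3N$ chosen tokens act on $\Lambda$, since all tokens use the same maps. The scaled inner products of context states are linearly independent and span an invariant subspace. Average any projection onto this subspace over the group to make it equivariant.

For $a\ne b$, let $\pi_{ab}(\lambda)\in\mathbb Q^{J\times J}$ collect the coefficients of $(s_a^p)^\intercal s_b^q/\delta$ in the projection of $\lambda$. Then, for each permutation $\sigma$,
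$$\pi_{ba}(\lambda)=\pi_{ab}(\lambda)^\intercal,\qquad \pi_{\sigma a,\sigma b}(\sigma\lambda)=\pi_{ab}(\lambda).$$

Let $\Lambda_0$ be the common kernel of the $\pi_{ab}$ with $(a,b)\in I_k\times I_{k-1}$, $k=0,1,2$. Let $K$ be the algebraic closure of the field generated over $\mathbb C$ by the state coordinates and the $e^\lambda$ with $\lambda\in\Lambda_0$. A basis of $\Lambda_0$, together with the exponents of the $X_k$, is a basis of $\Lambda$. So Lemma A.1 gives the stated independence. Moreover, for every $\lambda\in\Lambda$,
$$e^\lambda\in K\cdot\prod_k\ \prod_{(a,b)\in I_k\times I_{k-1}}X_{ab}^{\pi_{ab}(\lambda)}. \tag{6}$$

**Step 2: alternating sums.** For distinct chosen tokens $a,a',b,b'$, put
$$\Delta=\pi_{ab}-\pi_{ab'}-\pi_{a'b}+\pi_{a'b'}.$$
Applying either transposition $(a\,a')$ or $(b\,b')$ to $\lambda$ changes the sign of $\Delta(\lambda)$. Each exponent in (i) and (ii) is evaluated at no more than two context tokens, and is fixed by the permutations that fix them. Hence $\Delta(\lambda)=0$ unless $\lambda$ is a score between one of $a,a'$ and one of $b,b'$.

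For a head with scores $\lambda_{ij}$, define $\omega=\Delta(\lambda_{ab})$. By equivariance, $\omega$ does not depend on the four tokens. Exchanging the roles of $(a,a')$ and $(b,b')$, and transposing, gives $\Delta(\lambda_{ba})=\omega^\intercal$.

**Step 3: removing rows and columns.** An array on $I_k\times I_{k-1}$ whose alternating sums all vanish has the form $P_a+Q_b$. Its contribution to (6) is a product of rational powers of row and column products, and so lies in $F_0$.

For an exponent in (ii), all three arrays in (6) have this form by Step 2. For an exponent in (i), they have this form after $\omega$, respectively $\omega^\intercal$, is subtracted at the single position $(a,b)$. ∎

**Lemma A.3 (Fewer than $J$ heads miss the TD matrix).** *If $|\mathcal H|<J$, the $N^2$ entries of $A_k$ are algebraically independent over $K(X_k^{\mathcal H})$.*

*Proof.* Let $V$ be the span of the matrices $\omega,\omega^\intercal$ of the heads in $\mathcal H$. It is closed under transposition and has dimension at most $2J-2$. If it contained all the matrix units $E_{11},\dots,E_{J1}$, it would contain their transposes and have dimension at least $2J-1$. So some linear functional $\varphi$ on $\mathbb Q^{J\times J}$ vanishes on $V$ but not on every $E_{p1}$.

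For $(a,b)\in I_k\times I_{k-1}$, define a derivation $\partial_{ab}$ of $\overline{K(X_k)}$ over $K$. It multiplies $\kappa(s_a^p,s_b^q)$ by $\varphi(E_{pq})$ and kills the entries of $X_k$ belonging to other pairs. Since $\partial_{ab}X_{ab}^\omega=\varphi(\omega)X_{ab}^\omega$, it kills $X_k^{\mathcal H}$. It also kills every entry of $A_k$ other than $B_{ab}$, while
$$\partial_{ab}B_{ab}=\sum_p\beta_p\,\varphi(E_{p1})\,\kappa(s_a^p,s_b^1)\ne0.$$
So no entry of $A_k$ is algebraic over the field generated by $K(X_k^{\mathcal H})$ and the other entries. ∎

**Lemma A.4 (Posting preserves independence).** *Let $Z_1,\dots,Z_h$ be independent over $F$, and let $y\in\overline{F(Z_1)}$. Then the tuples are independent over $F(y)$. The transcendence degree of $Z_1$ drops by at most one, and the others are unchanged.*

*Proof.* Both the joint degree and the degree of $Z_1$ drop by exactly $\operatorname{td}(y/F)\le1$. The other degrees cannot increase. They cannot decrease either, since the joint degree is at most the sum of the individual degrees. ∎

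**Lemma A.5 (An unknown vector has an unknown image).** *Let $X$ and $Y$ be independent over $F$. Let $A$ be an $N\times N$ matrix over $F(X)$ with $\operatorname{td}(A/F)\ge3N^2/4$. Let $u$ be a vector over $\overline{F(Y)}$ with $\operatorname{td}(u/F(X))\ge N/2$. Then $\operatorname{td}(Au/F(Y))\ge N/2$.*

*Proof.* In characteristic zero, the transcendence degree of a tuple equals the dimension of the space of its derivatives under all derivations over the base field.

**Step 1: tangent matrices.** Put $F'=\overline{F(X)}$. The matrices $\partial A$, for derivations $\partial$ of $F'$ over $F$, form an $F'$-space $T$ of codimension at most $N^2/4$. Choose a basis $T_1,\dots,T_h$, and let $\rho$ be the rank of $[T_1u,\dots,T_hu]$.

By independence, each such derivation extends to one that kills $\overline{F(Y)}$. The extension satisfies $\partial(Au)=(\partial A)u$. Therefore $\operatorname{td}(Au/F(Y))\ge\rho$.

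**Step 2: specializing the vector.** Put $e=\lceil N/2\rceil$. The polynomials over $F'$ that vanish at $u$ define a variety of dimension at least $e$. It lies in no subspace of smaller dimension, so it contains linearly independent points $u^1,\dots,u^e\in(F')^N$. The minors of order $\rho+1$ of $[T_1u,\dots,T_hu]$ vanish at $u$, and hence at each $u^i$. So the map $M\mapsto Mu^i$ has rank at most $\rho$ on $T$.

**Step 3: counting dimensions.** The map $M\mapsto(Mu^1,\dots,Mu^e)$ has rank $Ne$ on the space of all matrices. Its rank on $T$ is therefore at least $Ne-N^2/4$. By Step 2, that rank is at most $e\rho$. Hence
$$\rho\ge N-\frac{N^2}{4e}\ge \frac N2 .\qquad∎$$

## Appendix B: Trajectories and Linear Bandwidth

**Proof of Theorem 4.2.** Restrict the transformer to the trajectories
$$o,\ y_1,\ o,\ y_2,\ o,\ \dots,\ y_{\lfloor n/2\rfloor},\ o.$$
Excursion $a$ consists of the token $(o,y_a,0)$ and the *return token* $(y_a,o,r_a)$. The states $o,y_a$ and the rewards $r_a$ are free variables. If $n$ is odd, prepend the token $(o,o,0)$. Permuting excursions permutes the tokens. We repeat the proof of Theorem 4.1 on this domain, with the following changes.

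**Step 1: the players.** Let each $I_k$ consist of $N=16(W+L+1)$ excursions, and put $X_k=(\kappa(y_a,y_b))_{a\in I_k,\,b\in I_{k-1}}$. In the proof of Lemma A.2, let $\pi_{ab}$ be the coefficient of $y_a^\intercal y_b/\delta$. The alternating-sum argument shows that an exponential lies in $F_0$ unless its argument is a score between excursions in $I_k$ and $I_{k-1}$ for some $k$. In that case it is algebraic over $F_0(X_k)$.

Each player now posts partial sums for $4N$ tokens, so it posts at most $2N+4N(W+L)\le N^2/4$ elements.

**Step 2: the induction.** Suppose $D<L$, so that $D'<m$. Take $\tau_t=t$. No round lies strictly between consecutive $\tau_t$, so $\mathcal H$ is empty in every inductive step.

Let $A_k$ and $u_t|_{I_t}$ be indexed by the return tokens. The entries of $A_k$ are $\gamma\kappa(o,y_b)-\kappa(y_a,y_b)$. They are algebraically independent over $K$, because $\kappa(o,y_b)\in K$. This replaces Lemma A.3. The remaining entries in the same rows of $B$ do not involve $X_k$. Hence the proof of (4) goes through.

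**Step 3: the contradiction.** By (4), for $g$ of degree exactly $m$, some return-token entry of $g(B)r$ lies outside $F_*$. This rules out the output $b_L$. For the output $v_L$, use $\lfloor n/2\rfloor+1$ queries to solve for the coefficients of $\kappa(o,\cdot)$ and of each $\kappa(y_a,\cdot)$. The latter are the return-token entries of $c_L$, which gives the same contradiction. ∎

**Proof of Proposition 4.3.** Give token $j$ the complex label $\zeta_j$ whose real part is $r_j$ and whose imaginary part is the first coordinate of $s_j^1$. Complex numbers are stored as pairs of reals. Let $\mathcal U$ be the set of contexts with distinct labels. Its complement is a finite union of subspaces of codimension two, so $\mathcal U$ is open, dense, connected and permutation-invariant.

**Step 1: storing a matrix.** Put $e_j=(1,\zeta_j,\dots,\zeta_j^{n-1})$. Using $J$ heads, the first layer gives token $i$ the vector $\sum_jB_{ij}e_j$ and the power sums $\sum_j\zeta_j^p$ for $1\le p\le n$. These are $4n$ real numbers.

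By Newton's identities, every token can compute the coefficients of $\chi(z)=\prod_j(z-\zeta_j)$. Token $j$ then computes the coefficient vector $e_j^*$ of the Lagrange polynomial
$$\frac{\chi(z)}{(z-\zeta_j)\,\chi'(\zeta_j)}.$$
It satisfies $e_i^\intercal e_j^*=\mathbf 1[i=j]$.

Say that a matrix $M$ is *stored* if each token $i$ holds $\mu_i=\sum_jM_{ij}e_j$. Then $M_{ij}=\mu_i^\intercal e_j^*$, so one linear-attention layer can multiply by $M$.

**Step 2: part (i).** The first layer stores $B$ and also computes $Br$. Each later layer applies $B$ once more, with $w_\ell=1$. After $L$ layers, token $i$ holds $(B^tr)_i$ for all $t\le L$, and can form $b_{L,i}$. The bandwidth is $4n+L$.

**Step 3: part (ii).** Suppose that $M=B^{2^h}$ is stored and that the tokens hold $B^tr$ for $t<2^h$. Step 1 establishes this for $h=0$. One layer computes $\sum_jM_{ij}\mu_j$, which stores $M^2$, and applies $M$ to the $2^h$ known vectors. While $2^h\le L$, this uses $2n+2^h\le4n$ numbers. After $\lceil\log_2(L+1)\rceil$ such layers, the tokens hold $B^tr$ for all $t\le L$, and hence $b_L$. ∎
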